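# The Price of Removing Circular Dependencies: Memory Bounds for Partial Key Queries with Independent Buckets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network sketch often has to report flow sizes on more keys than it has memory accesses per packet. CocoSketch does so with error $\epsilon N$ on $N$ packets using $O(\epsilon^{-2})$ buckets, while a sketch for one key needs only $O(\epsilon^{-1})$. To fit switch hardware, it updates its buckets independently of one another. We determine what this design rule costs.

Fix $K$ partial keys, $d<K$ accesses per packet with $d$ dividing $K$, and a failure probability below $1/K$. We give a sketch with independent buckets of polylogarithmic width that uses $O(\epsilon^{-2K/(K+d)})$ buckets. Our main result is that this exponent is optimal when the keys are disjoint fields or nested prefixes, each contributing at least $\log_2(1/\epsilon)$ new bits. The lower bound holds on insertion-only streams, for arbitrary nonlinear buckets of $\epsilon^{-o(1)}$ bits and arbitrary query algorithms.

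For all prefixes of a key of at least $3d\log_2(1/\epsilon)$ and at most polylogarithmically many bits, with failure probability $1/3$, independent buckets need $\epsilon^{-2+o(1)}$ memory. CocoSketch is then optimal in its class, up to an $\epsilon^{-o(1)}$ factor. Yet two accesses and $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$ bits suffice if the two accessed buckets may read each other.

## KEYWORDS

Sketch; Partial Key Query; Circular Dependency; Lower Bound

## 1 INTRODUCTION

Operators measure traffic by source, by destination, by port, and by prefixes of addresses. One sketch per key gives error $\epsilon N$ on $K$ keys with $O(K/\epsilon)$ buckets [2, 3], but every packet then makes $K$ memory accesses. A switch pipeline allows only a few, and it cannot let buckets in different stages depend on each other in a cycle [5].

Zhang et al. [1] formulated this as the *arbitrary partial key query* problem and answered it with CocoSketch, whose number of accesses does not grow with $K$. Their hardware version removes circular dependencies by making the accessed buckets *independent*: each is updated from the packet and its own contents only. Their error bound requires on the order of $\epsilon^{-2}$ buckets, as packet sampling does.

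This leaves open whether measuring many keys with few accesses really requires squaring the memory. It also leaves open whether the cause would be the access budget or the independence of the buckets. We answer both questions, as summarized in Table 1.

| Solution | Accesses | Independent | Buckets |
|---|---|---|---|
| Count-Min per key [2] | $K$ | yes | $O(K/\epsilon)$ |
| CocoSketch, one array [1] | $1$ | yes | $O(\epsilon^{-2})$ |
| GridSketch (Theorem 1) | $d$ | yes | $O(\epsilon^{-2K/(K+d)})$ |
| **Lower bound (Theorem 3)** | $d$ | yes | $\epsilon^{-2K/(K+d)+o(1)}$ |
| RouteSketch (Theorem 4) | $2$ | no | $O(1/\epsilon)$ |

**Table 1:** Bounds for fixed $K>d$ with $d\mid K$, fixed failure probability below $1/K$, and buckets of polylogarithmic width. The upper bounds hold for any $K$ keys. The lower bound holds for sufficiently long fields or prefixes.

For any fixed number of keys, the quadratic cost can be avoided. For example, all 31 combinations of five fields can be measured with one access and $O(\epsilon^{-5/3})$ buckets. As $K/d$ grows, however, the optimal exponent tends to 2. This cost comes from independence, since it disappears when two wide buckets may exchange data.

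The lower bound is the main technical contribution. A bucket can hold many full keys, so a packet has no difficulty writing itself down. The proof must show that this information cannot be *added up* over time, however the buckets encode it. We do so with a *replay* argument, which pushes many packets through a single position of the stream. It also applies to pipelines with one-way dependencies and content-independent addresses, provided that no bucket is heavily overloaded (Theorem 6). We do not settle unrestricted one-way pipelines.

## 2 BACKGROUND AND MOTIVATION

We first fix the model and the problem, and then explain what earlier results leave open.

### 2.1 Sketches with Few Accesses

A stream is a sequence $x_1,\dots,x_N$ of $W$-bit full keys. A sketch has $M$ buckets of $w$ bits each, and unlimited random coins that are independent of the stream.

Packet $t$ addresses a set $A_t$ of at most $d$ buckets, determined by the coins, $t$ and $x_t$. Only these buckets change. Their new contents are arbitrary functions of the coins, $t$, $x_t$ and their old contents. A query may use the coins, $N$ and the whole final memory, with no limit on computation.

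**Definition 1 (Dependencies).** *A sketch is* independent *if the update of a bucket reads no other bucket. It is* one-way *if every bucket has a fixed stage in $\{1,\dots,d\}$ and its update reads only itself and addressed buckets of earlier stages.*

Independent updates are the *memoryless* updates of Brody and Larsen [6], here with free coins and a free clock. The class contains the hardware version of CocoSketch and all linear sketches with at most $d$ nonzeros per column. It does not contain the basic CocoSketch, which compares its $d$ buckets.

### 2.2 Partial Key Problem

Following [1], a partial key is a function $g$ of the full key. A *flow* $e$ is a partial key together with one of its values. Its size $f(e)$ is the number of packets with that value, and $f(\overline e)=N-f(e)$.

A sketch is *$(\epsilon,\delta)$-accurate* for $g_1,\dots,g_K$ if, for every stream of length $N\le N_{\max}$ and every flow $e$ of these keys,
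$$\mathbb P\big[\,|\widehat f(e)-f(e)|>\epsilon N\,\big]\le\delta .$$
Asymptotic statements are for $\epsilon\to0$, with $W\le\mathrm{polylog}(1/\epsilon)$ and $\epsilon^{-2}\le N_{\max}\le\mathrm{poly}(1/\epsilon)$.

**Definition 2 (Triangular Keys).** *Let the full key consist of blocks $x^1,\dots,x^K\in[U]$. The keys $g_1,\dots,g_K$ are* triangular *if $g_k(x)=(x^{J_k},x^k)$ for some set $J_k\subseteq\{1,\dots,k-1\}$.*

Taking $J_k=\emptyset$ gives disjoint fields, and taking $J_k=\{1,\dots,k-1\}$ gives nested prefixes. A lower bound for such keys holds for every family that contains them.

### 2.3 Existing Solutions and Limitations

**Sampling the key to update:** R-HHH [4] updates one randomly chosen single-key sketch per packet. It uses $O(K/\epsilon)$ counters, but its guarantee starts only after about $K/\epsilon^2$ packets. Our hard streams are shorter than this. They show that an independent sketch of that size cannot avoid a long warm-up.

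**Sampling the full key:** Unbiased SpaceSaving [10] and CocoSketch estimate the size of any set of full keys. We use one fact about the latter [1, Lemmas 4 and 5]. A single array of $l$ buckets gives an unbiased estimate of $f(e)$ with variance $f(e)f(\overline e)/l$.

**Known lower bounds:** Space bounds that ignore accesses, such as [8], cannot exceed the $O(K/\epsilon)$ counters of one sketch per key. Larsen, Nelson and Nguyen [7] bound the accesses of non-adaptive sketches, but their proof uses deletions and gives no nontrivial bound at constant failure probability. The bounds in [6] concern query time, which we leave unrestricted.

## 3 OVERVIEW

### 3.1 Sharing the Address Bits

The addresses of a packet carry about $d\log M$ bits. Shared among $K$ keys, these bits can hash every key into $n\approx M^{d/K}$ classes and count each class exactly.

The class of a flow also contains about $N/n$ packets of other flows. We estimate these from a sample of about $M$ packets and subtract them. The variance is about $(N/M)(N/n)$. Setting it to $\epsilon^2N^2$ gives $M\approx\epsilon^{-2K/(K+d)}$.

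### 3.2 Replaying One Packet

For the lower bound, let each block be uniform over slightly more than $M^{d/K}$ values. The addresses of a packet then leave one of its blocks uncertain. Suppose that the memory nevertheless determines the histogram of this block far more precisely than its random fluctuation. When $N\gg Mw$, two moves are available at a typical position $t$.

- **Forget.** Resample the whole stream, conditioned on the memory. The memory knows almost nothing about $x_t$, so position $t$ now holds a nearly fresh value $u$.
- **Replace.** Change $x_t$ to a fresh packet with the same addresses and value $v$. The histogram gains one at $v$ and loses one at $u$, and only $d$ buckets change.

After $r\gg dw$ alternations, the same $d$ buckets have absorbed $r$ random changes to the histogram. They have too few bits to do so.

The difficulty is that a change of one is much smaller than the error of the sketch. We therefore work with posterior characteristic functions in place of the sketch's estimates, and we reveal a sparse random set of intermediate bucket contents. A martingale argument shows that these posteriors respond almost exactly to each replacement.

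## 4 DETAILED DESIGN

### 4.1 GridSketch

**Data structure:** Let $\rho=\lceil K/d\rceil$, and split the keys into $d$ groups of at most $\rho$. Each group has an array of $l=n^\rho$ counters, indexed by $[n]^\rho$. Each key $g_k$ has a pairwise independent hash function $h_k$ into $[n]$. Every bucket of the first array also has $O(\log N_{\max})$ slots for full keys.

Cut time into consecutive intervals: $l$ of length 1, then $l$ of length 2, then $l$ of length 4, and so on. Independently mark one uniformly random position in each interval. The *weight* of a marked packet is the length of its interval.

**Insertion:** The marked packet of the $i$th interval of length $2^j$ is stored in slot $j$ of the $i$th bucket of the first array, and does nothing else. An unmarked packet $x$ increments one counter in each array. The coordinates of that counter are the values $h_k(g_k(x))$ for the keys of the group, with unused coordinates set to 1. The sketch is independent and makes at most $d$ accesses.

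**Query:** Let $e$ specify the value of one key, or of several keys in the same group. Its *slab* is the set of full keys that agree with $e$ on these keys after hashing. Adding the corresponding counters and the number of stored packets in the slab gives the exact number $T$ of packets in the slab. Return $T$ minus the total weight of the stored packets that are in the slab but not in $e$.

### 4.2 RouteSketch

**Data structure:** The $M=2^b$ buckets are the vertices of the hypercube $\{0,1\}^b$. A fully random hash function $h$ maps flows to vertices. A bucket holds $K$ counters, an inbox for $b$ full keys, and room for $C=\lceil 6Kb+\log_2(4N_{\max}/\delta)\rceil$ records of the form (flow, count).

**Insertion:** Time is divided into epochs of $b$ rounds. Round $j$ takes $M/2$ packets, one for each hypercube edge in direction $j$. A packet addresses the two endpoints of its edge and performs four steps.

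1. If $j=1$, empty both inboxes, turning each full key into $K$ records of count one.
2. Pool the records of the two endpoints, and merge records of the same flow by adding their counts. Give the record of flow $e$ to the endpoint that agrees with $h(e)$ in bit $j$. Discard records that do not fit.
3. If $j=b$, add each record to its bucket's counter for that key, and delete the record.
4. Put the packet's own full key in the inbox of the endpoint whose bit $j$ is 0.

**Query:** For a flow $e$ of $g_k$, return counter $k$ of bucket $h(e)$, plus the occurrences of $e$ still in records and inboxes.

## 5 ANALYSIS

This section states and interprets the results. All proofs are in Appendix A.

### 5.1 Variance of GridSketch

**Theorem 1.** *For any $K$ partial keys and any stream, GridSketch is unbiased, and*
$$\mathrm{Var}\big[\widehat f(e)\big]\le \frac{2N f(\overline e)}{l^{\,1+1/\rho}} .$$
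*For fixed $K,d,\delta$, it is $(\epsilon,\delta)$-accurate with $O(\epsilon^{-2\rho/(\rho+1)})$ buckets of $O(W\log N_{\max})$ bits.*

**Interpretation:** The worst-case variance is smaller than that of a CocoSketch array by a factor of order $l^{1/\rho}$. With $d=1$, the bound covers every combination of the $K$ keys.

### 5.2 Error Floor

The lower bound depends on how far the effect of one packet can spread.

**Definition 3 (Reach).** *Fix the coins and an address sequence $A_1,\dots,A_N$, and consider only streams that produce this sequence. It has* reach at most $\Delta$ *if for every $t$ there are sets of buckets $A_t\subseteq R_t\subseteq R_t^+$, with $|R_t^+|\le\Delta$, such that:*

*(a) changing $x_t$ never changes the contents of a bucket outside $R_t$;*

*(b) the contents of $R_t$ after any packet $s\ge t$ are determined by $x_{t+1},\dots,x_N$ and the contents of $R_t^+$ after packet $t$.*

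An independent sketch always has reach at most $d$, with $R_t=R_t^+=A_t$.

**Hard distribution:** Given triangular keys and $n\le U$, choose $k\in[K]$ and $z\in[n]^{J_k}$ uniformly. Draw $N$ packets independently and uniformly from $\{x\in[n]^K: x^{J_k}=z\}$. Query the flow $e=(z,v)$ of $g_k$, for an independent uniform $v\in[n]$.

**Theorem 2.** *Consider any sketch in the model of §2.1. Let $1/\gamma\ge2$, $m\in[K]$ and $S\ge\max(\Delta w,1/\gamma)$ be integers. Suppose that*
$$N\ge \frac{Mw}{\gamma^2},\qquad U\ge n\ge\frac{4SK(M+1)^{d/m}}{\gamma^2},\qquad \tau:=\frac{\gamma^5}{13\,S^{3/2}}\sqrt{\frac Nn}\ \ge\ \frac{2S}{\gamma^2}.$$
*Then, under the hard distribution,*
$$\mathbb P\big[\,|\widehat f(e)-f(e)|\le\tau\,\big]\le\frac{m-1}{K}+19\gamma+\mathbb P[\text{reach}>\Delta].$$

**Interpretation:** Take an independent sketch, fix $K,d,\gamma$, and choose the smallest allowed $n$. Then $\tau=\Omega\big(w^{-2}\sqrt{N/M^{d/m}}\big)$. The sketch can beat this error on essentially at most $m-1$ of the $K$ keys. This remains true for arbitrarily long streams.

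### 5.3 Optimal Memory

**Theorem 3.** *Fix $K$, $d$ and $\delta\in(0,1)$ such that $m=\lceil(1-\delta)K\rceil>d$. Every independent sketch with $w=\epsilon^{-o(1)}$ that is $(\epsilon,\delta)$-accurate for $K$ triangular keys with $U\ge\epsilon^{-2d/(m+d)}$ has*
$$M\ge\epsilon^{-2m/(m+d)+o(1)}.$$
*In particular, if $\delta<1/K$ and $d\mid K$, the optimal number of buckets is $\epsilon^{-2K/(K+d)\pm o(1)}$.*

**Interpretation:** Blocks of $\log_2(1/\epsilon)$ bits always satisfy the condition on $U$. For $\delta<1/K$, being even one access short of one per key increases the memory by a polynomial factor.

### 5.4 The Price of Independence

**Theorem 4.** *For any $K$ partial keys, RouteSketch is $(\epsilon,\delta)$-accurate when $M\ge2/(\epsilon\delta)$. It makes two accesses per packet, and its buckets have $O\big(C(W+\log(KN_{\max}))\big)$ bits.*

**Theorem 5.** *Fix $d$, let $\delta=1/3$, and let the partial keys be all prefixes of a $W$-bit key, where $3d\log_2(1/\epsilon)\le W\le\mathrm{polylog}(1/\epsilon)$. With buckets of $\epsilon^{-o(1)}$ bits, the optimal memory of an independent sketch is $\epsilon^{-2\pm o(1)}$ bits, and CocoSketch attains it. RouteSketch solves the same problem in $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$ bits.*

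**Interpretation:** Two buckets that read each other outperform any constant number of independent buckets of the same polylogarithmic width. The gap is nearly quadratic. Up to subpolynomial factors, no family of partial keys costs an independent sketch more than prefixes do, since CocoSketch handles them all.

### 5.5 One-way Pipelines

**Theorem 6.** *Take the keys and parameters of Theorem 3, and fix $0<\beta<2m/(m+d)$. There is $c>0$ with the following property. Consider an $(\epsilon,\delta)$-accurate one-way sketch with $M=\lceil\epsilon^{-\beta}\rceil$ and $w=\epsilon^{-o(1)}$. For small $\epsilon$, there is a hard distribution with $N=O(Mw)$ under which, with probability at least $c$, some bucket is addressed more than $\epsilon^{-c}$ times.*

**Interpretation:** The average bucket is addressed only $O(w)$ times on these streams. So one-way dependencies cannot improve the exponent in a pipeline that spreads these streams evenly over its memory.

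## 6 RELATED WORK

**Sketches for many keys:** Hashing the parts of a key to separate coordinates appears in reversible sketches [11] and in composite hashing [9]. Stratified sampling and difference estimators are classical [12]. GridSketch combines these ideas. RouteSketch uses standard hypercube routing [13] with buffering in the style of [14]. Its purpose is to show that the lower bound needs a restriction on dependencies.

**Lower bounds:** Liberty et al. [8] show that sampling is space-optimal for itemset frequencies in regimes with many queries. Theorem 3 applies already to two keys. Brody and Larsen [6] identify the movement of data between cells as a main obstacle to data structure lower bounds. Theorem 5 measures what that movement is worth for one natural problem.

**Proof tools:** Revealing a sparse random set of variables to stabilize a posterior is the pinning idea of Montanari [15] and of Raghavendra and Tan [16]. Bounding concentration through characteristic functions follows Esseen [17]. To our knowledge, the replay argument that joins these tools is new.

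## 7 CONCLUSIONS

For $K$ long fields or prefixes, with $d<K$, $d\mid K$ and failure probability below $1/K$, independent buckets have memory exponent exactly $2K/(K+d)$. A circular dependency between two wide buckets lowers the exponent to 1.

These results are asymptotic. The logarithmic factors are too large to give useful numbers for present switches, and we report no experiments. The exact exponent when $d\nmid K$ remains open. So do one-way pipelines with overloaded buckets or with addresses that depend on memory contents.

## A PROOFS

### A.1 Variance of GridSketch

*Proof of Theorem 1.* Fix the hash functions. Call a packet a *stranger* if it is in the slab of $e$ but not in $e$. Let $B$ be the number of strangers, so that $T=f(e)+B$.

An interval of length $2^j$ with $a$ strangers contributes $2^j$ to the subtracted weight with probability $a/2^j$, and contributes zero otherwise. This also holds for an unfinished last interval. The contribution has mean $a$ and variance at most $2^ja$, and the variance is zero if $j=0$. Hence $\widehat f(e)$ is unbiased for every choice of hash functions.

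If an interval of length $2^j\ge2$ has started, then $N>l(2^j-1)\ge l2^{j-1}$. The intervals are independent, so the conditional variance is at most $2NB/l$. A packet outside $e$ is a stranger with probability at most $1/n$, so $\mathbb E B\le f(\overline e)/n$. This proves the variance bound. Chebyshev's inequality gives accuracy once $l^{1+1/\rho}\ge2/(\delta\epsilon^2)$. □

### A.2 Error Floor

We prove Theorem 2 for each fixed value of the coins, which suffices by averaging. Information is measured in nats. Put
$$r=2S/\gamma,\qquad q=\gamma^2/S .$$
Call $x_t^k$ the *label* of packet $t$, and let $\mu_t(v)=\mathbb P[x_t^k=v\mid k,z,A_t]$. A value $v$ is *exposed at $t$* if $\mu_t(v)>1/(2r)$. Let $H_t\subseteq[n]$ be the set of values that are not exposed at $t$.

**Lemma 1.** *For every $t$, $\ \mathbb P[x_t^k\notin H_t]\le(m-1)/K+\gamma$.*

*Proof.* We can generate $(k,z,x_t)$ by drawing $x=x_t$ uniformly from $[n]^K$, drawing $k$ independently, and setting $z=x^{J_k}$. Say that block $j$ of $x$ is exposed if its label would be exposed under the choice $k=j$. Given the address set and the blocks before $j$, at most $2r$ values of block $j$ are exposed.

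We count the keys with at least $m$ exposed blocks. Choose the address set, then $m$ exposed positions, and then the blocks in order. There are at most $(M+1)^dK^m(2r)^mn^{K-m}$ outcomes. Their fraction of $[n]^K$ is $(M+1)^d(2rK/n)^m\le\gamma^m\le\gamma$. So the expected number of exposed blocks is at most $m-1+K\gamma$. □

**Conditioning:** Until the last step of the proof, we condition on $k$, $z$ and an address sequence of reach at most $\Delta$. The packets remain independent, because $A_t$ depends on no packet other than $x_t$. The label of $x_t$ has law $\mu_t$. Write $f(v)$ for the number of packets with label $v$.

**Views:** Let $\sigma$ be the final memory. Let the *snapshot* $\alpha_t$ be the contents of $R_t^+$ just before packet $t$. It has at most $S$ bits and depends only on $x_{<t}$.

Let $P\subseteq[N]$ contain each position with probability $q$, independently of the other positions and of the stream. For $0\le t\le N$, define the *view*
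$$F_t=\big(\sigma,\ x_{>t},\ P\cap(t,N],\ (\alpha_s)_{s\in P,\,s>t}\big).$$
Then $F_N$ is just $\sigma$, and $F_{t-1}$ determines $F_t$.

For a real $\xi$, let $\Phi\in\mathbb C^n$ have coordinates $\Phi(v)=\exp(\mathrm i\xi f(v))$. With $\|\cdot\|$ the Euclidean norm, define
$$c_t=\mathbb E[\Phi\mid F_t],\qquad c_t^+=\mathbb E[\Phi\mid F_t,\alpha_t,x_t],$$
$$\kappa_t=I(x_t;F_t),\qquad \eta_t=\big(\mathbb E\|c_t^+-c_t\|^2\big)^{1/2}.$$

**Lemma 2.** *We have $\frac1N\sum_t\kappa_t\le2\gamma^2$ and, for every $\xi$, $\frac1N\sum_t\eta_t\le\gamma^{-1}\sqrt{nS/N}$.*

*Proof.* Let $G=(\sigma,(\alpha_s)_{s\in P})$. The view $F_t$ is a function of $(G,P,x_{>t})$, and $x_t$ is independent of $(P,x_{>t})$. By the chain rule,
$$\sum_t\kappa_t\le\sum_t I(x_t;G\mid P,x_{>t})=I(x_1,\dots,x_N;G\mid P).$$
Given $P$, the variable $G$ has at most $Mw+|P|S$ bits. So the right side is at most $Mw+qNS\le2\gamma^2N$.

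The event $t\in P$ has probability $q$ and is independent of $(\Phi,F_t,\alpha_t,x_t)$. On this event, $F_{t-1}$ adds exactly $(\alpha_t,x_t)$ to $F_t$, so $c_{t-1}=c_t^+$. Thus $\mathbb E\|c_{t-1}-c_t\|^2\ge q\eta_t^2$.

The sequence $c_N,\dots,c_0$ is a martingale, so its increments are orthogonal. This gives $q\sum_t\eta_t^2\le\mathbb E\|\Phi\|^2=n$. The second claim follows by Cauchy–Schwarz. □

**Lemma 3 (Replay).** *If $0<|\xi|\le\pi/(2r)$, then for every $t\in[N]$,*
$$\mathbb E\sum_{v\in H_t}\mu_t(v)\,|c_t(v)|\ \le\ 3\gamma+\frac{2\kappa_t}{\gamma}+\frac{2\pi r\,\eta_t}{\gamma|\xi|}.$$

*Proof.* Fix $t$. For a possible value $F$ of $F_t$, let $c[F]$ be the corresponding vector $c_t$, and put
$$\Gamma(F)=\{v\in H_t:\ |c[F](v)|\ge\gamma\},\qquad p=\mathbb P\big[\mu_t(\Gamma(F_t))\ge\gamma\big].$$
Since $|c_t(v)|\le1$, the left side of the lemma is at most $\gamma+\mathbb E\,\mu_t(\Gamma(F_t))\le2\gamma+p$. It remains to bound $p$.

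For $D\in\mathbb Z^n$, let $\Lambda(D)$ be the diagonal unitary matrix with entries $\exp(\mathrm i\xi D(v))$. Let $\mathbf 1_v$ be the $v$th unit vector.

*Step 1: one replacement.* Split $F_t=(Y,Z)$. The part $Z$ consists of the entries of $\sigma$ and of the revealed snapshots that belong to buckets in $R_t$. The part $Y$ is everything else, including $x_{>t}$ and $P\cap(t,N]$.

By Definition 3(a), changing $x_t$ does not change $Y$. By Definition 3(b), $Z$ is determined by $Y$ and the contents of $R_t^+$ after packet $t$. In particular, at most $2^S$ possible views share any one value of $Y$.

Since $A_t\subseteq R_t^+$, those contents are determined by $(\alpha_t,x_t)$. Hence $(F_t,\alpha_t,x_t)$ and $(Y,\alpha_t,x_t)$ determine each other.

Let $f_{-t}$ be the histogram of the labels of the other packets. The triple $(Y,\alpha_t,f_{-t})$ is a function of $P$ and the other packets, so it is independent of $x_t$. Therefore
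$$c_t^+=\Lambda(\mathbf 1_{x_t^k})\,\psi(Y,\alpha_t),\qquad\text{where }\ \psi(Y,\alpha_t)(v)=\mathbb E\big[\exp(\mathrm i\xi f_{-t}(v))\mid Y,\alpha_t\big]. \tag{1}$$

*Step 2: the replay chain.* Call a pair (stream, $P$) a *world*. Draw $F^0$ from the law of $F_t$. For $j=1,\dots,r$, use fresh randomness to do the following.

- Draw a world $\omega_j$ conditioned on $F_t=F^{j-1}$. Let $u_j$ be the label of its packet $t$.
- Replace that packet by an independent draw from the law of $x_t$, with label $v_j$. Call the new world $\omega_j'$, and let $F^j$ be its view at $t$.

By induction, each $\omega_j$ and each $\omega_j'$ has the original law of a world, and each $F^j$ has the law of $F_t$. All the views $F^j$ have the same $Y$.

The worlds $\omega_j$ and $\omega'_j$ share $(Y,\alpha_t)$. So (1) gives $c_t^+(\omega'_j)=\Lambda(\mathbf 1_{v_j}-\mathbf 1_{u_j})\,c_t^+(\omega_j)$. In each of the two worlds, $c_t^+$ is at expected distance at most $\eta_t$ from $c_t$. Thus
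$$\mathbb E\big\|c[F^j]-\Lambda(\mathbf 1_{v_j}-\mathbf 1_{u_j})\,c[F^{j-1}]\big\|\le2\eta_t .$$
Put $D=\sum_{j}(\mathbf 1_{v_j}-\mathbf 1_{u_j})$. By unitarity and the triangle inequality,
$$\mathbb E\big\|c[F^r]-\Lambda(D)\,c[F^0]\big\|\le2r\eta_t. \tag{2}$$

Define an event $\mathcal E$ on the tuple $(F^0,u_1,v_1,\dots,u_r,v_r)$. It holds if $\mu_t(\Gamma(F^0))\ge\gamma$ and some possible view $F'$, with the same $Y$ as $F^0$, satisfies
$$\big\|c[F']-\Lambda(D)\,c[F^0]\big\|<\gamma|\xi|/\pi. \tag{3}$$
Taking $F'=F^r$ and applying Markov's inequality to (2), we get
$$\mathbb P[\mathcal E]\ge p-\frac{2\pi r\eta_t}{\gamma|\xi|}. \tag{4}$$

*Step 3: the event is rare for independent labels.* Let $\mathbb Q$ be the law of the tuple in which $F^0$ is as before, but all $u_j$ and $v_j$ are drawn from $\mu_t$, independently of each other and of $F^0$. Fix $F^0$ and all $u_j$. Write $\Gamma=\Gamma(F^0)$, and assume $\mu_t(\Gamma)\ge\gamma$, since otherwise $\mathcal E$ fails.

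Each $D(v)$ is an integer in $[-r,r]$. For distinct integers $a,a'$ in this range, we have $|\xi|\le|\xi(a-a')|\le\pi$, and so
$$|\exp(\mathrm i\xi a)-\exp(\mathrm i\xi a')|\ge2|\xi|/\pi .$$
Also $|c[F^0](v)|\ge\gamma$ for $v\in\Gamma$. Hence, for a given $F'$, at most one restriction of $D$ to $\Gamma$ is compatible with (3). This restriction determines the multiset of those $v_j$ that lie in $\Gamma$.

A prescribed multiset with $s$ elements can be assigned to positions in at most $r^s$ ways. Each of its elements has probability at most $1/(2r)$, and the remaining $v_j$ must avoid $\Gamma$. Since $\gamma\le1/2$, the multiset occurs with probability at most
$$r^s(2r)^{-s}(1-\gamma)^{r-s}\le(1-\gamma)^r\le\exp(-2S).$$
There are at most $2^S$ choices of $F'$. Therefore $\mathbb Q[\mathcal E]\le\exp(-S)$.

*Step 4: comparing the two laws.* In the chain, $v_j$ has law $\mu_t$ and is independent of everything drawn before it. Given the whole history before $\omega_j$, the law of $u_j$ is that of $x_t^k$ conditioned on $F_t=F^{j-1}$. Its expected divergence from $\mu_t$ is $I(x_t^k;F_t)\le\kappa_t$. By convexity, the same bound holds when we condition only on the earlier entries of the tuple.

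The chain rule now gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le r\kappa_t$. Data processing, applied to the indicator of $\mathcal E$, gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge S\,\mathbb P[\mathcal E]-\ln2$. Hence
$$\mathbb P[\mathcal E]\le\frac{r\kappa_t+\ln2}{S}\le\frac{2\kappa_t}{\gamma}+\gamma .$$
Together with (4), this bounds $p$ and proves the lemma. □

*Proof of Theorem 2.* Define
$$L(\xi)=\frac1N\sum_t\sum_{v\in H_t}\mu_t(v)\,\mathbb E|c_N(v)|,$$
which is at most 1. By Jensen's inequality, $\mathbb E|c_N(v)|\le\mathbb E|c_t(v)|$. For $\gamma/\tau\le|\xi|\le\pi/(2r)$, Lemmas 2 and 3 therefore give
$$L(\xi)\le3\gamma+4\gamma+\frac{4\pi S^{3/2}\tau}{\gamma^4}\sqrt{\frac nN}\le8\gamma .$$

Now let $\xi$ be Gaussian with mean 0 and variance $\tau^{-2}$. Then $\mathbb P[|\xi|<\gamma/\tau]\le\gamma$. By Markov's inequality, $\mathbb P[|\xi|>\pi/(2r)]\le r/\tau\le\gamma$. Hence $\mathbb E_\xi L(\xi)\le10\gamma$.

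Let $s(v)=\mathbb P[\,|\widehat f(v)-f(v)|\le\tau\,]$. The estimate $\widehat f(v)$ is a function of $\sigma$, so
$$\exp(-\tfrac12)\,s(v)\le\mathbb E\exp\Big(-\frac{(f(v)-\widehat f(v))^2}{2\tau^2}\Big)=\mathbb E_\xi\,\mathbb E\big[\exp(-\mathrm i\xi\widehat f(v))\,c_N(v)\big]\le\mathbb E_\xi\,\mathbb E|c_N(v)| .$$
It follows that $\frac1N\sum_t\sum_{v\in H_t}\mu_t(v)s(v)\le17\gamma$. With $\overline\mu=\frac1N\sum_t\mu_t$, we obtain
$$\frac1n\sum_v s(v)\ \le\ \sum_v\Big|\overline\mu(v)-\frac1n\Big|+\frac1N\sum_t\mu_t([n]\setminus H_t)+17\gamma. \tag{5}$$

Finally, we remove the conditioning on $k$, $z$ and the addresses. Address sequences of larger reach contribute at most $\mathbb P[\text{reach}>\Delta]$ to the success probability. For the others we use (5), whose right side is nonnegative for every sequence.

By Lemma 1, the second term of (5) has expectation at most $(m-1)/K+\gamma$. For the first term, $\overline\mu(v)$ is a conditional expectation of $f(v)/N$, and $f(v)$ is binomial with parameters $N$ and $1/n$. So the first term has expectation at most $n\sqrt{1/(nN)}=\sqrt{n/N}$. This is at most $\gamma$, because $\tau\ge1$. Adding the terms proves the theorem. □

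### A.3 Optimal Memory

*Proof of Theorem 3.* Since $(m-1)/K<1-\delta$, we can fix an integer $1/\gamma\ge2$ with $(m-1)/K+20\gamma\le1-\delta$. Fix $0<\beta<2m/(m+d)$, and suppose that $M\le\epsilon^{-\beta}$. By adding unused buckets, assume $M=\lceil\epsilon^{-\beta}\rceil$.

Take $\Delta=d$, $S=\max(dw,1/\gamma)$, $N=Mw/\gamma^2$, and the smallest $n$ that meets the lower bound in Theorem 2. Then $S=\epsilon^{-o(1)}$, and
$$N=\epsilon^{-\beta+o(1)},\qquad n=\epsilon^{-\beta d/m+o(1)},$$
$$\tau=\epsilon^{-\beta(1-d/m)/2+o(1)},\qquad \tau/N=\epsilon^{\beta(1+d/m)/2+o(1)} .$$
For small $\epsilon$, four strict inequalities between exponents give what we need:

- $N\le N_{\max}$, because $\beta<2$;
- $n\le U$, because $\beta d/m<2d/(m+d)$;
- $\tau\ge2S/\gamma^2$, because $d<m$;
- $\tau\ge\epsilon N$, because $\beta(1+d/m)<2$.

By Theorem 2, the error is at most $\epsilon N$ with probability at most $1-\delta-\gamma$ under the hard distribution. So some fixed stream and flow violate accuracy. Since $\beta$ was arbitrary, the lower bound follows.

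If $\delta<1/K$, then $m=K$. If also $d\mid K$, Theorem 1 with $\rho=K/d$ gives the matching upper bound. □

### A.4 The Price of Independence

*Proof of Theorem 4.* A bucket is addressed once per round, so its inbox never holds more than $b$ keys. It therefore releases at most $Kb$ records per epoch. Which records it releases does not depend on $h$.

Consider the execution with unlimited room for records. After step 2 in round $j$, a record of flow $e$ released at vertex $y$ is at the vertex that agrees with $h(e)$ in the first $j$ bits and with $y$ in the others. A given bucket can thus receive records of at most $2^jKb$ distinct flows. Each of these is present with probability $2^{-j}$, independently of the others.

A sum $X$ of independent indicators satisfies $\mathbb P[X\ge C]\le2^{-C}$ whenever $C\ge6\,\mathbb EX$ [18, Theorem 4.4]. There are at most $2N_{\max}$ bucket visits. So the probability that any record is ever discarded is at most $\delta/2$.

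If no record is discarded, each packet of $e$ is counted exactly once by the query. The error is then nonnegative, and it is at most the total size of the other flows of the same key that hash to $h(e)$. This total has expectation at most $N/M$. It exceeds $\epsilon N$ with probability at most $1/(\epsilon M)\le\delta/2$. The bucket width follows from the description in §4.2. □

*Proof of Theorem 5.* Fix $K>3d/2$, so that $m=\lceil2K/3\rceil>d$. Cut the key into $K$ blocks of $\lfloor W/K\rfloor$ bits, and set the remaining bits to zero. The prefixes that end at block boundaries are triangular, with $U\ge\epsilon^{-3d/K}/2$.

Since $2d/(m+d)<3d/K$, Theorem 3 applies for small $\epsilon$. Its exponent $2m/(m+d)$ is arbitrarily close to 2 for large fixed $K$. This proves the lower bound.

One CocoSketch array has variance at most $N^2/(4l)$ by the fact in §2.3. So $l=\lceil\epsilon^{-2}\rceil$ suffices by Chebyshev's inequality. The last claim is Theorem 4 with $K=W$. □

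### A.5 One-way Pipelines

*Proof of Theorem 6.* Suppose that no bucket is addressed more than $\ell$ times. Join two buckets if some packet addresses both. Every closed neighborhood in this graph has at most $d\ell$ buckets.

Two facts follow by induction on the stage $j$. First, a bucket of stage $j$ can depend on $x_t$ only if it is within distance $j-1$ of $A_t$. Second, its contents from packet $t$ onward are determined by $x_{>t}$ and by the contents, after packet $t$, of the buckets within distance $j-1$ of it.

We may therefore take $R_t$ and $R_t^+$ to be the balls of radius $d-1$ and $2d-2$ around $A_t$. The reach is at most $\Delta=d(d\ell)^{2d-2}$.

Repeat the proof of Theorem 3 with $\ell=\lfloor\epsilon^{-c}\rfloor$, this $\Delta$, and $S=\max(\Delta w,1/\gamma)$. The value of $N$ is unchanged, and the exponents of $S$, $n$ and $\tau$ change by $O(cd)$. The four inequalities in that proof were strict, so they still hold for a small enough constant $c\le\gamma$.

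Accuracy and Theorem 2 now force $\mathbb P[\text{reach}>\Delta]\ge\gamma\ge c$. On this event, some bucket is addressed more than $\epsilon^{-c}$ times. □
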